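\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hh}{\hat{\mathcal{H}}}

\title{Sequential Testing at Zero Rate: A Corrected Exponent With an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit sequential hypothesis testing between a sensor and a decision center that share a zero-rate link with stop-feedback. Salehkalaibar and Tan state that, under a bound on the expected stopping time, the best type-II exponent equals the fixed-length exponent $\theta_0$ at every type-I level $\epsilon\in(0,1)$. That statement is false as printed. We prove that the exponent is $\theta_0/(1-\epsilon)$, unless the null distribution is a point mass. We also prove that their formula holds for every $\epsilon$ once the expected stopping time is also bounded conditionally on acceptance. Both converses follow from one single-letter inequality and an induction on the number of samples. No blowing-up lemma or other concentration result is needed.
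\end{abstract}

\section{Introduction}

In distributed hypothesis testing, a sensor observes a source $X$ and reports to a decision center that observes a source $Y$. The center must decide whether the pair follows $P_{XY}$ (the null hypothesis) or $Q_{XY}$ (the alternative). One keeps the probability of wrongly rejecting the null hypothesis below $\epsilon$ and asks how fast the probability of wrongly accepting it can decay.

For a fixed number of samples, this question goes back to Ahlswede and Csisz\'ar \cite{AC}. Han \cite{Han} showed that a single bit from the sensor achieves the exponent
\begin{equation}
\theta_0\triangleq\min_{\tilde P_{XY}:\ \tilde P_X=P_X,\ \tilde P_Y=P_Y}D(\tilde P_{XY}\|Q_{XY}).\label{theta0}
\end{equation}
Shalaby and Papamarcou \cite{SP} proved that, when $Q_{XY}>0$, no zero-rate scheme does better for any $\epsilon\in(0,1)$. The same quantity governs testing with a comparator \cite{Pol}.

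Salehkalaibar and Tan \cite{ST} introduced a sequential version, in which the center chooses when to stop and only the expected number of rounds is limited. Their Theorem~1 asserts that the exponent is still $\theta_0$ for all $\epsilon$. This cannot be proved as stated, since Example~\ref{ex} below contradicts it. The center can reject at once with probability close to $\epsilon$ and spend the saved samples on the remaining runs. This device is known from channel coding with feedback \cite{PPV} and from distributed testing with variable-length messages \cite{SW}. We show that it gains a factor $1/(1-\epsilon)$ here and that nothing gains more. We also give a constraint on the stopping time under which the formula of \cite{ST} is right for every $\epsilon$.

Our main contribution is a short converse. The arguments in \cite{SP,ST} combine the blowing-up lemma \cite{Marton}, an estimate for the probability of a Hamming neighborhood, and a change of measure; \cite{ST} adds an optional stopping lemma. There are two established ways to avoid blowing up in problems of this kind. The first imports reverse hypercontractivity of Markov semigroups \cite{MOS,LHV}, and is applied to zero-rate testing against a product alternative in \cite{SHCB}. The second builds an auxiliary distribution on whole sequences and then single-letterizes its divergence. Examples are the strong converses of \cite{TW}, the coupling bounds on product sets in \cite{Yu}, and the converse for vanishing type-I error in \cite{WW}. Our converse needs neither approach and cites no result. It bounds the probability of a product set by a five-step computation on one letter, followed by induction.

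Several ingredients are borrowed. The truncation of the stopping time is from \cite{ST}, and the reduction to one product set is from \cite{SP}. The idea of replacing blowing up by a functional inequality is from \cite{LHV}. Lemma~\ref{lem} is of reverse Brascamp--Lieb type; such inequalities are known to tensorize \cite[Sec.~10.2]{YT}, and induction over sections is familiar from \cite{Tal}. What we add to the method is the direct proof of the single-letter inequality \eqref{one}, with an explicit constant that tends to $e^{\theta_0}$.

\section{System Model}

The model is that of \cite{ST}. The alphabets $\mathcal X$ and $\mathcal Y$ are finite, and logarithms are natural. The pairs $(X_i,Y_i)$, $i\ge1$, are i.i.d.\ with pmf $P_{XY}$ if $\mathcal H=0$ and with pmf $Q_{XY}$ if $\mathcal H=1$. We write $P$ and $Q$ for the two laws of the whole sequence, and set
\begin{equation}
q\triangleq\min_{x,y}Q_{XY}(x,y).
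\end{equation}

Samples arrive in rounds of $k$. In round $t$ the sensor sends
\begin{equation}
M_t=f_t^{(k)}(X^{tk})\in\mathcal M_t^{(k)},
\end{equation}
where $\mathcal M_t^{(k)}$ is a finite set, and the center computes
\begin{equation}
\Hh_t=g_t^{(k)}(M_1,\ldots,M_t,Y^{tk})\in\{0,1,\star\}.
\end{equation}
The symbol $\star$ is a request for another round. The stopping time is $T\triangleq\min\{t:\Hh_t\ne\star\}$ and the decision is $\Hh\triangleq\Hh_T$. (In \cite{ST} the stop bit is indexed one round later, which does not affect any exponent.) A \emph{test} is a choice of the deterministic functions $f_t^{(k)}$ and $g_t^{(k)}$ for all $t\geq 1$. These functions may also depend on the budget $n$ below.

\begin{definition}
Let $\epsilon\in(0,1)$. An exponent $\theta$ is \emph{$\epsilon$-achievable} if there are tests, one for each pair $(n,k)$ of positive integers, such that $\alpha_n\triangleq P(\Hh=1)$ and $\beta_n\triangleq Q(\Hh=0)$ obey
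\begin{equation}
\alpha_n\le\epsilon,\qquad\liminf_{k\to\infty}\liminf_{n\to\infty}\frac1{nk}\log\frac1{\beta_n}\ge\theta,
\end{equation}
the stopping time obeys
\begin{equation}
\max\{\E_P[T],\E_Q[T]\}\le n,\label{time}
\end{equation}
and the link has zero rate, that is,
\begin{equation}
r_k\triangleq\limsup_{\tau\to\infty}\frac1{\tau k}\sum_{t=1}^{\tau}\log|\mathcal M_t^{(k)}|\to0\quad\text{as }k\to\infty.\label{rate}
\end{equation}
The supremum of such $\theta$ is denoted by $\theta^*(\epsilon)$. We write $\theta_{\mathrm c}^*(\epsilon)$ for the supremum when the tests must also satisfy
\begin{equation}
\E_P[T\mid\Hh=0]\le n.\label{ctime}
\end{equation}
\end{definition}

\begin{remark}\label{rem-rate}
In \cite{ST}, zero rate is written as $\frac1k\log|\mathcal M_t^{(k)}|\to0$ for each $t$. The converse there treats this convergence as uniform in $t$ (see the line after \cite[(27)]{ST}), and uniform convergence implies \eqref{rate}. Remark~\ref{rem-literal} gives the exponent when no uniformity is assumed.
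\end{remark}

\section{Main Result}

We first show that the claim $\theta^*(\epsilon)=\theta_0$ of \cite[Thm.~1]{ST} needs correction. The example uses one-bit messages, so it applies under either reading of zero rate.

\begin{example}\label{ex}
Let $Q_{XY}$ be uniform on $\{0,1\}^2$. Under $P_{XY}$, let $X=0$ and let $Y$ be uniform. Then $\theta_0=\log2$. In each round the sensor reports whether all its samples so far are $0$. If $Y_1=1$, the center rejects in round $1$. Otherwise it waits until round $2n-1$ and accepts exactly when the sensor has seen only zeros. Then $\E_P[T]=\E_Q[T]=n$, $\alpha_n=1/2$ and $\beta_n=2^{-(2n-1)k-1}$. Hence $\theta^*(1/2)\ge2\theta_0>\theta_0$.
\end{example}

The example also locates the gap. In \cite[(49)--(54)]{ST}, a bound derived for accepting runs is averaged over the unconditional law of $T$. Here every accepting run lasts $2n-1$ rounds, although the mean of $T$ is $n$.

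\begin{theorem}\label{thm}
Let $q>0$ and $0<\epsilon<1$. Then
\begin{equation}
\theta_{\mathrm c}^*(\epsilon)=\theta_0\label{resA}
\end{equation}
and
\begin{equation}
\theta^*(\epsilon)=\begin{cases}\theta_0,&\text{if $P_{XY}$ is a point mass},\\ \theta_0/(1-\epsilon),&\text{otherwise}.\end{cases}\label{resB}
\end{equation}
\end{theorem}

Thus the formula of \cite{ST} holds for every $\epsilon$ under \eqref{ctime}, and it holds in the limit $\epsilon\to0$ without \eqref{ctime}.

\begin{IEEEproof}
The converse is in Section~\ref{sec-conv}. For achievability we use one-bit messages. For each $k$ it is enough to treat large $n$, since for the other $n$ the center may accept in round $1$.

\emph{Achieving $\theta_0$.} We use Han's test \cite{Han}. Let $\mathcal T_N$ be the event that the types of $X^N$ and $Y^N$ are within $N^{-1/3}$ of $P_X$ and $P_Y$, respectively, in every coordinate. One bit from the sensor lets the center determine whether $\mathcal T_N$ occurs. We have
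\begin{equation}
P(\mathcal T_N)\to1,\qquad Q(\mathcal T_N)\le e^{-N(\theta_0-o(1))}.\label{typ}
\end{equation}
The first claim follows from Chebyshev's inequality. For the second, there are at most $(N+1)^{|\mathcal X||\mathcal Y|}$ joint types, and the joint type $\tilde P_{XY}$ has $Q$-probability at most $e^{-ND(\tilde P_{XY}\|Q_{XY})}$ \cite[Sec.~11.1]{CT}. By compactness and continuity, the types allowed by $\mathcal T_N$ have divergence at least $\theta_0-o(1)$. So the test that stops at $T=n$ and accepts exactly on $\mathcal T_{nk}$ achieves $\theta_0$. It satisfies both \eqref{time} and \eqref{ctime}.

\emph{Achieving $\theta_0/(1-\epsilon)$.} If $P_{XY}$ is not a point mass, then one of the two sources, call it $Z$, has $\rho\triangleq\max_zP_Z(z)<1$. Fix $\gamma\in(1-\epsilon,1)$. List the sequences $z^k$ in nonincreasing order of $P_Z^k(z^k)/Q_Z^k(z^k)$, and let $G$ be the shortest initial segment with $P_Z^k(G)\ge\gamma$. Then
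\begin{equation}
Q_Z^k(G)\le P_Z^k(G)\le\gamma+\rho^k.\label{gate}
\end{equation}
The first inequality holds because the ratio is either at least $1$ throughout $G$ or at most $1$ throughout its complement. The second holds because $G$ is shortest.

In round $1$ the center learns whether $Z^k\in G$, from the sensor if $Z=X$, and rejects if $Z^k\notin G$. Otherwise it continues to round $\tau=\lfloor(n-1)/(\gamma+\rho^k)\rfloor$ and accepts exactly on $\mathcal T_{\tau k}$. By \eqref{gate}, the mean of $T$ is at most $1+(\gamma+\rho^k)\tau\le n$ under both hypotheses. By \eqref{typ}, $\alpha_n\le1-\gamma+o(1)\le\epsilon$ for large $n$, and
\begin{equation}
\liminf_{n\to\infty}\frac1{nk}\log\frac1{\beta_n}\ge\frac{\theta_0}{\gamma+\rho^k}.
\end{equation}
Let $k\to\infty$ and then $\gamma\downarrow1-\epsilon$.
\end{IEEEproof}

\subsection{Proof of Converse for Theorem~\ref{thm}}\label{sec-conv}

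The only tool is the following bound on product sets.

\begin{lemma}\label{lem}
Let $q>0$ and $\lambda>0$, and put $K\triangleq e^{\theta_0}\bigl(1+\frac1{q\lambda}\bigr)$. For all $N\ge0$, $C\subseteq\mathcal X^N$ and $F\subseteq\mathcal Y^N$,
\begin{equation}
\bigl(P_X^N(C)\,P_Y^N(F)\bigr)^\lambda\le K^N\,Q_{XY}^N(C\times F).\label{rect}
\end{equation}
\end{lemma}
\begin{IEEEproof}
The proof is given in Section~\ref{sec-lem}.
\end{IEEEproof}

Consider tests that achieve an exponent $\theta$ and satisfy
\begin{equation}
\E_P[T\mid\Hh=0]\le cn\label{c}
\end{equation}
for a constant $c$. We show that $\theta\le c\,\theta_0$. This covers all cases of the theorem:
\begin{itemize}
\item Under \eqref{ctime} we may take $c=1$.
\item Under \eqref{time}, $T$ is almost surely finite, so $P(\Hh=0)\ge1-\epsilon$ and we may take $c=1/(1-\epsilon)$.
\item If $P_{XY}$ is a point mass, then $T$ is almost surely constant under $P$, so \eqref{time} allows $c=1$.
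\end{itemize}

Fix $b>c$ and $\lambda>0$, and let $\tau=\lceil bn\rceil$ and $N=\tau k$. Markov's inequality, applied conditionally on $\Hh=0$, gives
\begin{equation}
P(\Hh=0,\ T\le\tau)\ge\phi\triangleq(1-\epsilon)(1-c/b)>0.\label{markov}
\end{equation}
Regard $M_t=f_t^{(k)}(X^{tk})$ as defined for every $t$, whether or not it is sent. The event in \eqref{markov} is determined by $(M_1,\ldots,M_\tau)$ and $Y^N$. It is therefore a union of $L\triangleq\prod_{t\le\tau}|\mathcal M_t^{(k)}|$ product sets in $\mathcal X^N\times\mathcal Y^N$, one for each message sequence. One of them, say $C\times F$, has $P$-probability at least $\phi/L$. Thus
\begin{equation}
P_X^N(C)\,P_Y^N(F)\ge(\phi/L)^2,\quad Q_{XY}^N(C\times F)\le\beta_n.
\end{equation}
Since $\log K\le\theta_0+\frac1{q\lambda}$, Lemma~\ref{lem} yields
\begin{equation}
\log\frac1{\beta_n}\le N\Bigl(\theta_0+\frac1{q\lambda}\Bigr)+2\lambda\log\frac L\phi.\label{finite}
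\end{equation}
Dividing by $nk$ and using the definition of $r_k$, we obtain
\begin{equation}
\limsup_{n\to\infty}\frac1{nk}\log\frac1{\beta_n}\le b\Bigl(\theta_0+\frac1{q\lambda}+2\lambda r_k\Bigr).
\end{equation}
Let $k\to\infty$, then $\lambda\to\infty$, and then $b\downarrow c$. This gives $\theta\le c\,\theta_0$, as required.

\begin{remark}
For a fixed-length test with $N$ samples and $L$ messages, the same argument gives \eqref{finite} with $\phi=1-\epsilon$. Optimizing over $\lambda$ shows that its type-II error probability $\beta$ satisfies
\begin{equation}
\log\frac1\beta\le N\theta_0+\sqrt{\frac{8N}{q}\log\frac L{1-\epsilon}}.
\end{equation}
When $\log L=o(N)$, this recovers the strong converse of \cite{SP}.
\end{remark}

\begin{remark}\label{rem-literal}
Suppose that \eqref{rate} is replaced by the condition in Remark~\ref{rem-rate} with no uniformity in $t$, and that $P_{XY}$ is not a point mass. The optimal exponent is then $D(P_{XY}\|Q_{XY})/(1-\epsilon)$. Indeed, the sensor may now send one bit in rounds $t\le k$ and all of $X^{tk}$ in rounds $t>k$. The second scheme above then achieves this value, with $\mathcal T_N$ redefined by comparing the joint type with $P_{XY}$. For the converse, reveal $X$ to the center, which can then simulate any encoder. Theorem~\ref{thm} applies with a constant source at the sensor and the source $(X,Y)$ at the center, and in that case \eqref{theta0} equals $D(P_{XY}\|Q_{XY})$.
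\end{remark}

\section{Proof of Lemma~\ref{lem}}\label{sec-lem}

We begin with one letter. We claim that for all $u:\mathcal X\to[0,\infty)$ and $v:\mathcal Y\to[0,\infty)$,
\begin{equation}
\bigl(\E_P[u(X)]\,\E_P[v(Y)]\bigr)^\lambda\le K\,\E_Q\bigl[(u(X)v(Y))^\lambda\bigr].\label{one}
\end{equation}
This is trivial if $u$ or $v$ vanishes identically. Otherwise, by homogeneity, assume that $\max u=\max v=1$. Put $W=u(X)v(Y)\in[0,1]$, and let $\tilde P_{XY}$ attain the minimum in \eqref{theta0}. Then
\begin{align}
&\bigl(\E_P[u(X)]\,\E_P[v(Y)]\bigr)^\lambda\nonumber\\
&\qquad\le\exp\bigl(\lambda\,\E_{\tilde P}[u(X)+v(Y)-2]\bigr)\label{s1}\\
&\qquad\le\exp\bigl(\lambda\,\E_{\tilde P}[W-1]\bigr)\label{s2}\\
&\qquad\le e^{\theta_0}\,\E_Q\bigl[e^{\lambda(W-1)}\bigr]\label{s3}\\
&\qquad\le e^{\theta_0}\bigl(\E_Q[W^\lambda]+1/\lambda\bigr)\label{s4}\\
&\qquad\le K\,\E_Q[W^\lambda].\label{s5}
\end{align}
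The five steps are justified as follows.
\begin{itemize}
\item Step \eqref{s1} uses $z\le e^{z-1}$ and the fact that $\tilde P_{XY}$ has marginals $P_X$ and $P_Y$.
\item Step \eqref{s2} is the inequality $(1-u)(1-v)\ge0$.
\item Step \eqref{s3} is Jensen's inequality. For any real function $h$ of $(X,Y)$,
\[
\E_Q[e^h]\ge\E_{\tilde P}\bigl[e^{h-\log(\tilde P_{XY}/Q_{XY})}\bigr]\ge e^{\E_{\tilde P}[h]-\theta_0}.
\]
\item Step \eqref{s4} is the classical bound $e^{-\lambda s}\le(1-s)^\lambda+1/\lambda$ for $s\in[0,1]$, used with $s=1-W$. It is trivial for $\lambda\le1$. For $\lambda>1$, the bound $e^s\ge1+s$ and Bernoulli's inequality give $(1-s)^\lambda e^{\lambda s}\ge(1-s^2)^\lambda\ge1-\lambda s^2$. Hence $e^{-\lambda s}-(1-s)^\lambda\le\lambda s^2e^{-\lambda s}\le1/\lambda$, because $a^2\le e^a$ for $a\ge0$.
\item Step \eqref{s5} holds because $W=1$ at some pair $(x,y)$, so that $\E_Q[W^\lambda]\ge q$.
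\end{itemize}

We now prove \eqref{rect} by induction on $N$. For $N=0$, each of $C$ and $F$ is empty or consists of the empty sequence, and the two sides are equal. For $N\ge1$, let $C_x\subseteq\mathcal X^{N-1}$ and $F_y\subseteq\mathcal Y^{N-1}$ be the sections of $C$ and $F$ obtained by fixing the last letter to be $x$ and $y$. Apply \eqref{one} to $u(x)=P_X^{N-1}(C_x)$ and $v(y)=P_Y^{N-1}(F_y)$, and then apply the induction hypothesis to each pair of sections:
\begin{align}
&\bigl(P_X^N(C)\,P_Y^N(F)\bigr)^\lambda\nonumber\\
&\qquad\le K\sum_{x,y}Q_{XY}(x,y)\,\bigl(u(x)v(y)\bigr)^\lambda\\
&\qquad\le K^N\sum_{x,y}Q_{XY}(x,y)\,Q_{XY}^{N-1}(C_x\times F_y)\\
&\qquad=K^N\,Q_{XY}^N(C\times F).
\end{align}
The lemma follows.

\section{Conclusion}

At zero rate, the best type-II exponent is $\theta_0$ per sample taken, on average, in the runs that correctly accept the null hypothesis. Bounding this average gives the formula stated in \cite{ST}. Bounding only the unconditional mean of the stopping time gives $\theta_0/(1-\epsilon)$ for every null distribution that is not a point mass. Both converses, and the fixed-length strong converse of \cite{SP}, follow from the single-letter inequality \eqref{one}.

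\end{document}
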